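# A Pointwise Proof of Shift Invariance for Differentially Private Truncated Additive Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive mechanism must hide every difference in query outputs up to the sensitivity. Sommer, Abfalterer, Zingg, and Mohammadi showed that, for symmetric and monotonically falling noise, one discrete check at the sensitivity certifies approximate differential privacy for all real differences. We prove this Shift Invariance theorem by integrating a single pointwise inequality. The proof needs no auxiliary lemma and no interpolation between grid shifts. The same inequality gives the version for probabilistic differential privacy, which they conjectured, and the version for sub-sampling, which they used without proof. We also give a short proof of the privacy bound of their Extended Moments Accountant.

**Keywords:** differential privacy, additive noise, truncated noise, moments accountant

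## 1 Introduction

Additive mechanisms protect a dataset $D$ by releasing $q(D)+N$ in place of a query result $q(D)$. Their privacy depends on how well the noise $N$ can be told apart from its shifted copies. When the noise is found numerically, it is a table of probabilities on a grid. The shifts it has to hide still form a continuum.

Sommer et al. [9] connect the two with their Shift Invariance theorem: for symmetric noise that falls away from zero, only the largest shift has to be checked. Their search for optimal noise rests on this reduction, and we regard it as their main theorem. Their proof sorts the grid points into two classes and treats one class by contraposition and a case analysis. A separate discretization lemma then passes from grid shifts to real shifts.

**Summary of contribution.**

- We give a **direct proof of Shift Invariance** at full strength, using no outside result.
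- We obtain the **probabilistic** and **sub-sampled** versions from the same inequality.
- We prove the bound of the **Extended Moments Accountant**, their second theorem, by one change of measure.

**Our contribution in detail.**

1. At a point between $x$ and $x+s$, the noise density is at least the smaller of its values at the two ends. Hence no output contributes more to $\delta$ under a smaller shift than under the shift $s$. Integration gives the theorem (Theorem 3).
2. Since the comparison holds output by output, it also compares the sets of outputs with large privacy loss (Corollary 4). It carries over to sub-sampling and to any dimension (Corollary 5).
3. Conditioning each round of a composition on finite privacy loss reduces the Extended Moments Accountant to Markov's inequality (Theorem 7). Two stronger readings of the statement in [9] are false, and we give counterexamples to both.

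## 2 Background

We first fix the privacy notions and then the noise model. Throughout, $[z]_+=\max(z,0)$, and $\varepsilon\ge 0$ unless stated otherwise.

### 2.1 Differential Privacy

For neighboring inputs $D,D'$, let $a,b$ be densities of $M(D),M(D')$ with respect to a common measure. The *privacy loss* of an output $o\sim M(D)$ is $c(o)=\ln(a(o)/b(o))$. If $b(o)=0<a(o)$, then $c(o)=\infty$, and $o$ is a *distinguishing event*.

**Definition 1 (Approximate and Probabilistic Differential Privacy [5, 6]).** A mechanism $M$ is $(\varepsilon,\delta)$-ADP if, for all neighbors $D,D'$ and all measurable $Q$,
$$\Pr[M(D)\in Q]\le e^\varepsilon\Pr[M(D')\in Q]+\delta .$$
It is $(\varepsilon,\delta)$-PDP if $\Pr_{o\sim M(D)}[c(o)>\varepsilon]\le\delta$ for all neighbors $D,D'$.

PDP implies ADP, as one sees by splitting $Q$ along $\{c>\varepsilon\}$. For one ordered pair of inputs, the least $\delta$ in the ADP inequality is
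$$H_\varepsilon(a\,\|\,b)=\int[a-e^\varepsilon b]_+ .$$

### 2.2 Sensitivity and Additive Noise

**Definition 2 (Noise Function and Additive Mechanism [9]).** Let $X=x_0+\nu\mathbb Z$ be a grid of step $\nu>0$. A *noise function* is a probability mass function $p$ on $X$. To draw the noise $N$, pick $x\sim p$ and then a uniform point in the cell of length $\nu$ centered at $x$. For a real-valued query $q$, put $M_q(D)=q(D)+N$. The *sensitivity* $s$ is the maximum of $|q(D)-q(D')|$ over neighbors.

As in [9, Lemma 14], the grid is equidistant and $s$ is a multiple of $\nu$. The query values are arbitrary reals, and the support of $p$ may be finite or infinite.

The noise has a density $f$, equal to $p(x)/\nu$ on the cell of $x$. On the null set of cell boundaries, we give $f$ the larger of its two adjacent values.

## 3 Approach & Theoretic Results

Section 3.1 states Shift Invariance and its two extensions. Section 3.2 treats the Extended Moments Accountant. The proofs are in the appendix.

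### 3.1 Monotonicity & Symmetry

Suppose the density $f$ is even and non-increasing on $[0,\infty)$, and let $0\le t\le s$. The point $x+t$ lies between $x$ and $x+s$, so $|x+t|\le\max(|x|,|x+s|)$. Therefore
$$f(x+t)\ \ge\ \min\{f(x),\,f(x+s)\}\qquad\text{for all }x\in\mathbb R. \tag{1}$$
In words, under the shift $t$ an output either has no positive privacy loss, or has at most the loss it has under the shift $s$. Nothing here requires $t$ to lie on the grid.

**Theorem 3 (Shift Invariance [9, Theorem 15]).** *Let $p$ be a noise function on $X=-X$ that is symmetric and falls monotonically from $0$, that is,*
$$p(-r)=p(r)\quad\text{and}\quad p(r')\ge p(r)\qquad\text{for grid points }0\le r'\le r .$$
*Let $q$ have sensitivity $s$. If*
$$\sum_{x\in S}p(x)\le\delta+e^\varepsilon\sum_{x\in S}p(x+s)\qquad\text{for all }S\subseteq X, \tag{2}$$
*then $M_q$ is $(\varepsilon,\delta)$-ADP.*

Sommer et al. conjecture that this reduction is also valid for PDP [9, Section 3.1]. The pointwise proof confirms it.

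**Corollary 4 (Shift Invariance for PDP).** *Let $p$ be symmetric and monotone as in Theorem 3, and let $q$ have sensitivity $s$. If the set $\{x\in X: p(x)>e^\varepsilon p(x+s)\}$ has $p$-mass at most $\delta$, then $M_q$ is $(\varepsilon,\delta)$-PDP.*

For differentially private stochastic gradient descent, they compare the noise with a mixture of the noise and a shifted copy. They assume that the largest shift is again the worst [9, Section 4.4]. This holds in both directions and in every dimension.

**Corollary 5 (Sub-sampling).** *Let $f$ be a density on $\mathbb R^d$ that is a non-increasing function of $\|x\|_2$. For $\gamma\in(0,1]$ and $t\in\mathbb R^d$, put*
$$g_t(x)=(1-\gamma)f(x)+\gamma f(x-t).$$
*For every $\varepsilon\in\mathbb R$, both $H_\varepsilon(f\,\|\,g_t)$ and $H_\varepsilon(g_t\,\|\,f)$ are non-decreasing functions of $\|t\|_2$.*

For $\gamma=1$, this says that the noise and its shift by the sensitivity form a dominating pair in the sense of Zhu et al. [14].

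### 3.2 Extended Moments Accountant

Truncated noise has distinguishing events, so the moments of its privacy loss are infinite. The accountant of [9] therefore records two quantities: the mass of these events, and a moment of the loss outside them.

**Definition 6 (Distinguishing Mass and Moments).** Let $M$ consist of $n$ adaptive rounds. Fix $\lambda>0$ and an ordered pair $D,D'$. Given the history $h=o_{1:i-1}$, let $a_i(\cdot\mid h)$ and $b_i(\cdot\mid h)$ be the densities of round $i$ on $D$ and $D'$, and let $c_i=\ln(a_i/b_i)$. With probabilities taken on input $D$, put
$$\omega_i(h)=\Pr[c_i=\infty\mid h],\qquad \alpha_i(h)=\ln\mathbb E\big[e^{\lambda c_i}\mid h,\ c_i<\infty\big].$$
Define $\omega_M$ and $\alpha_M$ in the same way from the total loss $c=\sum_i c_i$.

**Theorem 7 (Extended Moments Accountant, cf. [9, Theorem 16 and Appendix C]).** *Suppose that $\omega_i(h)\le\bar\omega_i<1$ and $\alpha_i(h)\le\bar\alpha_i$ for all $i$ and $h$. Put*
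$$\bar\omega=1-\prod_{i=1}^n(1-\bar\omega_i),\qquad \bar\alpha=\sum_{i=1}^n\bar\alpha_i .$$

1. **[Composability]** *If the assumed bounds are equalities for all $h$, then $\omega_M=\bar\omega$ and $\alpha_M=\bar\alpha$.*
2. **[Tail Bound]** *Whether or not they are equalities,*
$$\Pr[c>\varepsilon]\ \le\ \delta_\lambda:=\bar\omega+(1-\bar\omega)\,e^{\bar\alpha-\lambda\varepsilon}.$$
*If such bounds hold for each $\lambda$, uniformly over ordered pairs of neighbors, then $M$ is $(\varepsilon,\delta)$-PDP and $(\varepsilon,\delta)$-ADP with $\delta=\inf_{\lambda>0}\delta_\lambda$.*

The proof in [9] runs the rounds independently on a fixed worst-case auxiliary input. Part 1 gives their composition rules for that run. Part 2 shows that the resulting $\delta$ is valid for every adaptive run. With $n=1$, it is their tail bound for a single mechanism with a worst-case pair. Unlike [9], part 2 does not need one input to maximize both quantities at once.

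## 4 Discussion

**Why the proof is shorter.** The source already suggests comparing privacy losses output by output. Its proof uses $p(x+t)\ge p(x+s)$ at the grid points where $p(x)>e^\varepsilon p(x+s)$, and we owe this starting point to it. Two changes remove the remaining work. The minimum in (1) covers all outputs at once, which eliminates the contraposition and its cases. Applying (1) to the density covers all real shifts at once, which eliminates the discretization lemma.

**Why not level sets.** A classical route, in the spirit of Anderson [3], would decompose $f$ into level sets. One then writes $\int\min\{f(x),e^\varepsilon f(x+t)\}\,dx$ as an integral of overlaps of two such sets, and shows that each overlap shrinks as $|t|$ grows. Inequality (1) needs no decomposition, exchange of integrals, or overlap estimate. It also compares the outputs themselves, which is what Corollary 4 uses.

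**Conventions in Theorem 3.** We made two conventions of [9] explicit, and the theorem is false without either.

First, monotonicity "from $0$" must include $0$ when $0$ is a grid point. Otherwise take $p(\pm1)=1/2$ on $\mathbb Z$ and $s=2$. Then (2) holds with $\delta=1/2$, while the shift $1$ is detected with certainty.

Second, the equidistant grid cannot be replaced by an arbitrary one. Take $X=\mathbb Z+\{-\eta,0,\eta\}$, with cells bounded by midpoints, and let $p$ be uniform on the $15$ points nearest $0$. Then (2) holds with $s=1$ and $\delta=1/5$. The cells of the integers have mass $1/3$, but only mass $O(\eta)$ after a shift by $1/2$.

**Scope of Theorem 7.** The wording in [9] permits two stronger readings, which we do not prove because they fail. The composition rules need not hold for the exact values $\omega_M,\alpha_M$ of an adaptive run (Example 8). Also, if the worse order of the worst-case pair changes with $\lambda$, one may not optimize $\lambda$ separately for the two orders (Example 9). One must take the worse order first and then optimize, as Theorem 7 does.

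## 5 Related Work

**Worst-case shifts.** Vinterbo [10, Lemma 1] characterizes ADP for symmetric log-concave noise on the line, using monotone likelihood ratios and a threshold test. This does not cover Theorem 3, since a step density is log-concave only if it is uniform. Wei et al. [11, Lemma 4.2] show monotonicity in the shift for spherical generalized gamma noise. Zhang et al. [13, Lemma 3.5] do so for generalized Gaussian noise. Alghamdi et al. [2] optimize spherically symmetric noise and, as we recall, also reduce to the largest shift for monotone densities.

We have not examined the full proofs in these four works, so our step-by-step comparison is with [9]. We claim no priority for monotonicity in the shift. Inequality (1) is the standard quasi-concavity of a unimodal function. Our contribution is to show that it carries the whole proof.

**Composition.** Multiplying conditional moments and applying Markov's inequality is the method of Abadi et al. [1]; see also Mironov [7]. Splitting each round into a good part and a failure part underlies approximate concentrated and Rényi differential privacy, as developed by Bun and Steinke [4], Papernot and Steinke [8], and Whitehouse et al. [12]. Our proof of Theorem 7 combines these two known ideas. It replaces the nine combinations of output classes in [9] and the composition results cited there.

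## 6 Conclusion

Shift Invariance follows by integrating one inequality between three values of the noise density. That inequality also gives the PDP and sub-sampled versions left unproven in [9]. The bound of the Extended Moments Accountant follows from conditioning each round on finite loss.

## References

[1] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. *ACM CCS*, 2016.

[2] W. Alghamdi, S. Asoodeh, F. P. Calmon, J. F. Gomez, O. Kosut, and L. Sankar. Optimal multidimensional differentially private mechanisms in the large-composition regime. *IEEE ISIT*, 2023.

[3] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176, 1955.

[4] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. arXiv:1605.02065, 2016.

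[5] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. *EUROCRYPT*, 2006.

[6] M. Götz, A. Machanavajjhala, G. Wang, X. Xiao, and J. Gehrke. Privacy in search logs. arXiv:0904.0682, 2009.

[7] I. Mironov. Rényi differential privacy. *IEEE CSF*, 2017.

[8] N. Papernot and T. Steinke. Hyperparameter tuning with Rényi differential privacy. arXiv:2110.03620, 2021.

[9] D. M. Sommer, L. Abfalterer, S. Zingg, and E. Mohammadi. Learning numeric optimal differentially private truncated additive mechanisms. arXiv:2107.12957, 2021.

[10] S. A. Vinterbo. Differential privacy for symmetric log-concave mechanisms. arXiv:2202.11393, 2022.

[11] Y. Wei, A. Bienstock, and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. *ICML*, 2026. arXiv:2606.08681.

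[12] J. Whitehouse, A. Ramdas, R. Rogers, and Z. S. Wu. Fully adaptive composition in differential privacy. arXiv:2203.05481, 2022.

[13] X. Zhang, M. Ould Haye, and Y. Q. Zhao. Scale analysis and shape selection for the generalized Gaussian mechanism under approximate differential privacy. arXiv:2608.31138, 2026.

[14] Y. Zhu, J. Dong, and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. *AISTATS*, 2022.

## A Shift Invariance (Full Proof)

**Proof of Theorem 3.** Let $D,D'$ be neighbors and $t=q(D)-q(D')$. After subtracting $q(D)$, the two outputs have densities $f(x)$ and $f(x+t)$. Since $f$ is even, reflecting the outputs replaces $t$ by $-t$, so we may assume $0\le t\le s$.

By (1), $f(x+t)\ge\min\{f(x),f(x+s)\}$. As $e^\varepsilon\ge1$, this gives
$$f(x)-e^\varepsilon f(x+t)\ \le\ \big[f(x)-e^\varepsilon f(x+s)\big]_+ . \tag{3}$$
Hence, for every measurable $Q\subseteq\mathbb R$,
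$$\int_Q\big(f(x)-e^\varepsilon f(x+t)\big)\,dx\ \le\ \int_{\mathbb R}\big[f(x)-e^\varepsilon f(x+s)\big]_+dx\ =\ \sum_{x\in X}\big[p(x)-e^\varepsilon p(x+s)\big]_+\ \le\ \delta .$$
The equality holds because the shift by $s$ maps cells to cells. The last step is (2), applied to the set $S$ of points with a positive summand. $\square$

## B Extended Moments Accountant (Full Proof)

**Proof of Theorem 7.** Let $\Pr^*$ be the law of the run whose round $i$ has the conditioned density
$$a_i^*(\cdot\mid h)=\frac{a_i(\cdot\mid h)\,\mathbf 1\{c_i<\infty\}}{1-\omega_i(h)} .$$
Write $a=\prod_i a_i$ and $a^*=\prod_i a_i^*$. Then
$$a\,\mathbf 1\{c<\infty\}\ \ge\ (1-\bar\omega)\,a^*\qquad\text{and}\qquad \mathbb E^*\big[e^{\lambda c}\big]\le e^{\bar\alpha}. \tag{4}$$
The first inequality is the product of the inequalities $a_i\mathbf 1\{c_i<\infty\}\ge(1-\bar\omega_i)a_i^*$. For the second, integrate out $o_n,\dots,o_1$ in turn, using $\mathbb E^*[e^{\lambda c_i}\mid h]=e^{\alpha_i(h)}\le e^{\bar\alpha_i}$.

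*Composability.* If the assumed bounds are equalities, so are both parts of (4). Integrating the first gives $\omega_M=\bar\omega$, so $\Pr^*$ is the law of $M(D)$ given $c<\infty$. The second then reads $\alpha_M=\bar\alpha$.

*Tail Bound.* By (4) and Markov's inequality,
$$\Pr[c\le\varepsilon]\ \ge\ (1-\bar\omega)\,{\Pr}^*[c\le\varepsilon]\ \ge\ (1-\bar\omega)\big(1-e^{\bar\alpha-\lambda\varepsilon}\big)=1-\delta_\lambda .$$
If this holds for all $\lambda$ and all ordered pairs of neighbors, it gives PDP with $\delta=\inf_\lambda\delta_\lambda$, and hence ADP. $\square$

## C Other Proofs

**Proof of Corollary 4.** Reduce to $0\le t\le s$ as in Appendix A. By (3),
$$\{x: f(x)>e^\varepsilon f(x+t)\}\ \subseteq\ \{x: f(x)>e^\varepsilon f(x+s)\}.$$
The left side is the event $c>\varepsilon$. Up to cell boundaries, the right side is the union of the cells with $p(x)>e^\varepsilon p(x+s)$. Its $f$-mass is therefore at most $\delta$. $\square$

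**Proof of Corollary 5.** For reals $u\le v$ with $v\ge0$, let
$$J_{u,v}(t)=\int\big[u f(x)-v f(x+t)\big]_+dx .$$
Since $f$ is invariant under orthogonal maps, this depends on $t$ only through $\|t\|_2$. For $\theta\in[0,1]$, convexity of the norm gives $f(x+\theta t)\ge\min\{f(x),f(x+t)\}$. As in (3),
$$u f(x)-v f(x+\theta t)\le\big[u f(x)-v f(x+t)\big]_+ .$$
Thus $J_{u,v}$ is non-decreasing in $\|t\|_2$. For $\varepsilon\ge0$, the claim follows from
$$H_\varepsilon(f\,\|\,g_t)=J_{1-(1-\gamma)e^\varepsilon,\ \gamma e^\varepsilon}(-t),\qquad H_\varepsilon(g_t\,\|\,f)=J_{\gamma,\ e^\varepsilon-1+\gamma}(t),$$
since in both cases $v>0$ and $v-u=e^\varepsilon-1\ge0$. For $\varepsilon<0$, use the identity
$$H_\varepsilon(a\,\|\,b)=1-e^\varepsilon+e^\varepsilon H_{-\varepsilon}(b\,\|\,a),$$
which follows from $[z]_+=z+[-z]_+$. $\square$

## D Counterexamples

**Example 8 (Exact values of an adaptive run).** Round 1 outputs $0$ or $1$, with probabilities $(2/3,1/3)$ on $D$ and $(1/3,2/3)$ on $D'$. After a $0$, round 2 outputs $\bot$. After a $1$, it outputs either $\bot$ or the name of its input, each with probability $1/2$.

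Take $\lambda=1$. For both orders of the pair, the worst-case values are
$$\bar\omega_1=0,\qquad e^{\bar\alpha_1}=\tfrac32,\qquad \bar\omega_2=\tfrac12,\qquad \bar\alpha_2=0,$$
and the history $1$ attains the last two together. Yet the adaptive run on $(D,D')$ has
$$\omega_M=\frac16\ne\bar\omega,\qquad e^{\alpha_M}=\frac{\frac23\cdot2+\frac16\cdot\frac12}{5/6}=\frac{17}{10}>e^{\bar\alpha}.$$

**Example 9 (The worse order depends on $\lambda$).** Let $T=e^\varepsilon$ be large. Consider a mechanism with three outputs and four inputs, which form two neighboring pairs. The first pair has output laws
$$A=\big(\tfrac34,\ \tfrac14-T^{-4},\ T^{-4}\big),\qquad B=\big(T^{-1},\ 1-T^{-1}-T^{-2},\ T^{-2}\big).$$
The second has $A'=(14/T,\ 7/T^2,\ 1-14/T-7/T^2)$ and the law $B'$ obtained by swapping the first two entries. There are no distinguishing events.

Let $m_0(\lambda)$, $m_1(\lambda)$, and $m(\lambda)$ denote $\mathbb E[e^{\lambda c}]$ for $(A,B)$, for $(B,A)$, and for either order of $(A',B')$. Put $K=\sum_o A(o)\ln(A(o)/B(o))=\frac34\ln T+O(1)$. For large $T$,
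$$m(2)\le 56T+1\le\min\{e^{2K},T^2\}.$$
For $0<\lambda\le2$, Jensen's inequality gives
$$m(\lambda)\le m(2)^{\lambda/2}\le e^{\lambda K}\le m_0(\lambda).$$
For $\lambda\ge2$, the bound $A'/B'\le2T$ and the third term of $m_1$ give
$$m(\lambda)\le(2T)^{\lambda-2}m(2)\le T^{2\lambda-2}\le m_1(\lambda).$$
So for every $\lambda$, one order of $(A,B)$ has the largest moment among all ordered pairs of neighbors.

Since $A/B\le 3T/4$, we have $\inf_\lambda m_0(\lambda)T^{-\lambda}=0$. Since $m_1(1)\to5$ as $T\to\infty$, we have $\inf_\lambda m_1(\lambda)T^{-\lambda}\le6/T$ for large $T$. Optimizing the two orders separately would thus certify $\delta=6/T$. But the first output of the pair $(A',B')$ forces
$$\delta\ge \frac{14}{T}-T\cdot\frac{7}{T^2}=\frac7T .$$
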